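# IVX-Type Instruments Can Give the Wald Break Test a Brownian Bridge Limit with Two Nearly Integrated Predictors but Not with Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a better instrument can remove the nuisance parameters that Katsouris (2023a) finds in the limit of the sup IVX-Wald break statistic for a predictive regression with an intercept. We allow any fixed number of instruments built from current and past predictors, provided that, as for IVX, their second moments accumulate linearly and their partial sums are negligible. For $p$ Gaussian integrated or nearly integrated predictors we prove that: (i) if $p\ge3$, no such instruments give the Wald process the Brownian bridge limit of Andrews (1993), even in finite-dimensional distributions; and (ii) if that limit holds and Andrews's critical values control size over candidate dates at most $m_T$ periods apart, then $m_T\to\infty$ and the slope estimator converges more slowly than $m_T$. Both bounds are sharp. For $p\le2$, any spacing $m_T=o(T)$ and any divergent rate $r_T=o(m_T)$, we construct an instrument that yields the Brownian bridge limit for stationary through integrated predictors with a common order of persistence. Its rate is $r_T$ near a unit root. The construction needs only conditionally homoscedastic martingale difference innovations with bounded conditional fourth moments.

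*JEL classification:* C12, C22, C26.

**Keywords:** Predictive regression, parameter instability, IVX, local-to-unity asymptotics, impossibility, recurrence, arbitrage.

## 1 Introduction

The IVX method handles persistent predictors by replacing them with less persistent instruments generated from the predictors themselves. For a test of predictability, this gives a chi-square limit whatever the persistence. For a test of parameter stability, the corresponding target is the normalized squared Brownian bridge (NBB) of Andrews (1993).

Katsouris (2023a, Theorem 2) finds that the IVX-Wald break statistic reaches this target with stationary and mildly integrated predictors, but misses it near a unit root. The cause is the first stage. The share of the instrument–predictor covariance accumulated by sample fraction $\pi$ converges to a random matrix instead of $\pi I_p$. IVX is only one instrument among many, so we study the following question: *can any instrument restore the NBB limit, and at what cost?*

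We give three results, for the class of instruments in Assumption 3 below. The first two are lower bounds, proved for Gaussian integrated or nearly integrated predictors with any positive definite innovation covariance.

(i) With three or more predictors, the NBB limit is unattainable.

(ii) With any number of predictors, an instrument that attains the limit makes the supremum test over-reject if all dates are searched. A test of correct size that searches every $m_T$-th date must use an estimator with rate $o(m_T)$.

(iii) With one or two predictors, an explicit instrument attains every divergent rate allowed by (ii). Under Assumption 1 its null limit holds for every order of persistence.

These results hold whether the intercept is estimated from the full sample or separately in each regime.

**Related Literature.** Firstly, the instruments we consider generalize those of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015). Breitung and Demetrescu (2015) treat general classes of instruments for predictability tests and obtain standard limits together with power at rate $T$. Demetrescu, Georgiev, Rodrigues and Taylor (2022, 2023) develop subsample versions. In those problems the null hypothesis specifies the slope, whereas a break test compares two estimates of an unknown slope.

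Secondly, Hansen (2000) shows that the NBB limit can fail when regressor moments do not accumulate linearly. Hall, Han and Boldea (2012) meet a similar difficulty for two-stage least squares with an unstable first stage. The closest work to ours is Katsouris (2023a, 2023b), who derives limits for OLS and IVX; see also Fei (2024) on the joint test. Those papers analyse given estimators, and we know of no earlier result that covers all choices of instrument. Other remedies change the procedure. Georgiev, Harvey, Leybourne and Taylor (2018) use a fixed regressor bootstrap, and Andersen and Varneskov (2022) obtain standard limits by local spectrum estimation. Hoga (2026) covers stationary and near-stationary predictors in quantile and CoVaR regressions, and mentions IVX as a possible route to the nearly integrated case.

Thirdly, our proofs borrow several classical ideas. Doubling strategies can produce sure gains from a martingale (Dudley, 1977; Harrison and Kreps, 1979), and bounded credit excludes them (Dybvig and Huang, 1988). Random walks are recurrent only in dimensions one and two (Pólya, 1921; Chung and Fuchs, 1951), a fact that Brown (1971) linked to admissibility. We quantify recurrence with a logarithmic Lyapunov function, as in Lamperti (1960). Data-driven switching between procedures appears in Elliott, Müller and Watson (2015) and Magdalinos and Petrova (2022). Our contribution is to show that the limit theory of the break test reduces to such a control problem, and to solve that problem.

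**Outline.** Section 2 gives the model and the class of instruments. Section 3 states the lower bounds and the construction. Section 4 concludes. Appendix A contains the proofs.

## 2 Econometric Model and main assumptions

Limits are taken as $T\to\infty$, and $\Rightarrow$ denotes weak convergence, in the uniform metric for processes. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

### 2.1 Predictive Regression Model

For $1\le t\le T$ let

$$
y_t=\mu+\beta_t'x_{t-1}+u_t,\qquad x_t=\mathbf R_Tx_{t-1}+v_t,\qquad \mathbf R_T=I_p-\mathbf C/n_T,\qquad x_0=0 .
$$

Here $\mathbf C=\operatorname{diag}(c_1,\dots,c_p)$ is fixed with $c_i>0$, and $n_T\in[\max_ic_i,\infty]$ is any deterministic sequence. The usual persistence classes correspond to $n_T=T^{\gamma_x}$, and $n_T=\infty$ is a unit root. The slope equals $\beta_1$ for $t\le k^*$ and $\beta_2$ afterwards. The null hypothesis is $\mathbb H_0:\beta_1=\beta_2=\beta$, with $\beta$ unknown.

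**Assumption 1.** The sequence $e_t=(u_t,v_t')'$ is a martingale difference with constant conditional covariance $\Sigma_{ee}>0$, whose diagonal blocks are $\sigma_u^2$ and $\Sigma_{vv}$. Its conditional fourth moments are bounded by a constant.

**Assumption 2.** The $e_t$ are i.i.d. $N(0,\Sigma_{ee})$ with $\Sigma_{ee}>0$, and $T/n_T=O(1)$.

The construction uses Assumption 1. The lower bounds hold at each single process satisfying Assumption 2, so they apply even to a researcher who knows $\mathbf R_T$ and $\Sigma_{ee}$.

### 2.2 Robust Inference with IVX-type instruments

Let $\mathcal G_t=\sigma(\omega,x_1,\dots,x_t)$, where $\omega$ is optional randomization independent of the innovations.

**Assumption 3.** The instrument $z_t=z_{T,t}\in\mathbb R^q$, with $q\ge p$ fixed, is $\mathcal G_t$-measurable and satisfies

- **(Z1)** $\sum_{t\le\pi T}z_{t-1}z_{t-1}'\to_p\pi I_q$ for each $\pi\in[0,1]$;
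- **(Z2)** $\max_{k\le T}\big|\sum_{t\le k}z_{t-1}\big|=o_p(\sqrt T)$.

We call such instruments *IVX-type*.

**Remark 1.** Condition (Z1) makes the score process Brownian in the limit, and (Z2) makes it insensitive to demeaning. These properties underlie Lemma 1(i) of Katsouris (2023a). The identity matrix in (Z1) is a normalization, because multiplying $z_t$ by a nonsingular matrix changes no statistic below. After such scaling, the IVX instrument $\sum_{j\le t}(1-c_zT^{-\delta_z})^{t-j}\Delta x_j$ belongs to the class. So do many nonlinear, time-varying and randomized instruments.

## 3 Joint Predictability and Structural Break Testing

### 3.1 Wald tests under stable and unstable model intercept

A candidate date $k$ splits the sample into $\mathcal T_1=\{1,\dots,k\}$ and $\mathcal T_2=\{k+1,\dots,T\}$. We treat two versions of the statistic.

- *Stable intercept:* $\bar x_j$ and $\bar y_j$ are the full-sample means of $x_{t-1}$ and $y_t$. This is the version in the proof of Theorem 2 of Katsouris (2023a).
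- *Unstable intercept:* $\bar x_j$ and $\bar y_j$ are the means over $\mathcal T_j$.

Results apply to both versions unless stated otherwise. For $j=1,2$ put

$$
\Psi_{jk}=\sum_{t\in\mathcal T_j}z_{t-1}(x_{t-1}-\bar x_j)',\qquad V_{jk}=\sum_{t\in\mathcal T_j}z_{t-1}z_{t-1}',\qquad Q_{jk}=(\Psi_{jk}'V_{jk}^{-1}\Psi_{jk})^{-1}.
$$

The subsample estimators and the Wald process are

$$
\hat\beta_{jk}=Q_{jk}\Psi_{jk}'V_{jk}^{-1}\sum_{t\in\mathcal T_j}z_{t-1}(y_t-\bar y_j),\qquad
\mathcal W_T(k)=\frac{(\hat\beta_{1k}-\hat\beta_{2k})'(Q_{1k}+Q_{2k})^{-1}(\hat\beta_{1k}-\hat\beta_{2k})}{\hat\sigma_u^2}.
$$

Here $\hat\sigma_u^2$ is any estimator that is consistent under the hypothesis considered. We set $\mathcal W_T(k)=0$ when it is undefined. The full-sample quantities are $\Psi_T$, $V_T$, $Q_T$ and $\hat\beta$.

The search set $\mathcal K_T$ is a deterministic set of integers in $[\pi_1T,\pi_2T]$, where $0<\pi_1<\pi_2<1$, such that $\mathcal K_T/T$ becomes dense in $[\pi_1,\pi_2]$. Let $m_T$ be the largest gap between consecutive elements, and let $k_T(\pi)$ be the element nearest to $\pi T$. The usual full search has $m_T=1$. The break statistic and the joint statistic are

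$$
\widetilde{\mathcal W}_T=\max_{k\in\mathcal K_T}\mathcal W_T(k),\qquad
\widetilde{\mathcal W}^{joint}_T=\hat\sigma_u^{-2}\hat\beta'Q_T^{-1}\hat\beta+\widetilde{\mathcal W}_T .
$$

**Assumption 4.** With probability tending to one, $\Psi_T$ and all $\Psi_{jk}$ with $k\in\mathcal K_T$ have rank $p$, so that the estimators exist.

Let $\mathcal{BB}_p$ be a $p$-dimensional standard Brownian bridge. The NBB process is

$$
\mathcal Q_p(\pi)=\frac{|\mathcal{BB}_p(\pi)|^2}{\pi(1-\pi)},\qquad \pi\in[\pi_1,\pi_2].
$$

Let $c_\alpha$ be the upper $\alpha$-quantile of its supremum. We consider two properties under $\mathbb H_0$:

- **(P1)** The finite-dimensional distributions of $\mathcal W_T(k_T(\cdot))$ converge to those of $\mathcal Q_p$.
- **(P2)** $\limsup\mathbb P(\widetilde{\mathcal W}_T>c_\alpha)\le\alpha$ for at least one $\alpha\in(0,1)$.

Both follow from $\mathcal W_T(k_T(\cdot))\Rightarrow\mathcal Q_p$.

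### 3.2 Lower bounds

We measure the imbalance of the first stage at date $k$ by

$$
d_k=\frac{\|(1-k/T)\Psi_{1k}-(k/T)\Psi_{2k}\|}{\|\Psi_{1k}\|}.
$$

Balance is the usual route to the NBB limit. The next result shows that it is the only route, however the first stage and the score depend on each other.

**Proposition 1.** *Let Assumptions 2–4 hold. Then (P1) implies $d_{k_T(\pi)}\to_p0$ for every rational $\pi\in(\pi_1,\pi_2)$. Together, (P1) and (P2) imply $\max_{k\in\mathcal K_T}d_k\to_p0$.*

**Theorem 1.** *Let Assumptions 2–4 hold with $p\ge3$. Then (P1) fails, and it fails along every subsequence.*

The idea comes from summation by parts. With $S_k=\sum_{t\le k}z_{t-1}$,

$$
\sum_{t\le k}z_{t-1}x_{t-1}'=S_kx_k'-\sum_{t\le k}S_t\,\Delta x_t' .\tag{3.1}
$$

The last term is the gain of a trading strategy, since $S_t$ is known at time $t-1$. Estimating the intercept removes the freedom to adjust the boundary term. Balance then requires the gain to reach a nonzero target fixed in advance. In each row of (3.1), a single scalar stake multiplies all $p$ increments. The gain therefore moves like a time-changed $p$-dimensional Brownian motion, which is sure to approach a given point only if $p\le2$.

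Even when the target can be reached, doing so takes time and exposes the strategy to large interim losses. This gives the second bound.

**Theorem 2.** *Let Assumptions 2–4 and (P1) hold.*

*(i) $\|\Psi_T\|=o_p(T)$.*

*(ii) If $m_T$ is bounded, then $\liminf\mathbb P(\widetilde{\mathcal W}_T>c_\alpha)>\alpha$ under $\mathbb H_0$, for every $\alpha\in(0,1)$.*

*(iii) If (P2) holds, then $m_T\to\infty$ and $\|\Psi_T\|=o_p(m_T)$.*

Under the normalization (Z1), the size of $\Psi_T$ bounds the rate of the estimator.

**Corollary 1.** *Let Assumptions 2–4 and (P1) hold. Then $T|\hat\beta-\beta|\to_p\infty$ under $\mathbb H_0$. If (P2) also holds, then for each fixed $b\in\mathbb R^p$:*

*(i) $m_T|\hat\beta-\beta|\to_p\infty$ under $\mathbb H_0$.*

*(ii) Replacing $\beta_1=\beta_2=0$ by $\beta_1=\beta_2=b/m_T$ changes $\widetilde{\mathcal W}^{joint}_T$ by $o_p(1)$.*

*(iii) In the unstable intercept version, a break $\beta_2-\beta_1=b/m_T$ at a date $k^*\in\mathcal K_T$ changes $\widetilde{\mathcal W}_T$ by $o_p(1)$.*

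For example, suppose an evenly spaced search satisfies (P1) and (P2) and keeps the IVX rate $T^{(1+\delta_z)/2}$. Then it contains only $o(T^{(1-\delta_z)/2})$ dates.

**Remark 2.** These bounds concern the process $\mathcal W_T$. They do not exclude an instrument that violates (P1) while its supremum happens to have a conservative or correct quantile. Nor do they restrict bootstrap tests or other statistics. For instance, when $q=p$ and $\beta_1=\beta_2=0$, the sum of the two subsample predictability statistics does not involve the first stage at all.

### 3.3 An instrument that attains the bounds

Let $p\le2$. Choose integers $m=m_T=o(T)$ and a rate $r=r_T\to\infty$ with $r=o(m)$. For large $T$ set

$$
L=\big\lfloor\min\{(m/r)^{1/2},(T/m)^{1/8}\}\big\rfloor,\quad K=\lfloor\sqrt{\log L}\rfloor,\quad \ell=\Big\lfloor\frac m{2L}\Big\rfloor,\quad \eta=L^{-2/5},\quad \delta=\frac1{\log L}.
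$$

*Step 1: cells and rounds.* For $h=1,\dots,K$, cell $h$ consists of the $m$ dates starting at $t_h=m\lfloor hT/((K+1)m)\rfloor$. Its first $2L\ell$ dates form $L$ rounds of length $2\ell$. Let $\varsigma_t=-1$ on the first half of each round and $\varsigma_t=1$ on the second half. For round $j$ of cell $h$ define

$$
\xi_{hj}=\ell^{-3/2}\sum_{t\in\text{round}}\varsigma_tx_t .
$$

*Step 2: a stopped square wave.* Let $\iota_i$ be the $i$-th unit vector. Let $\tau_{hi}$ be the first $j$ for which

$$
\big|\eta(\xi_{h1}+\dots+\xi_{hj})-\iota_i\big|\le2\delta,\tag{3.2}
$$

and put $\tau_{hi}=L$ if there is none. Coordinate $i$ of $\chi_t\in\mathbb R^p$ equals $(r/K)\eta\ell^{-3/2}\varsigma_t$ during rounds $1,\dots,\tau_{hi}$ of cell $h$, and zero at all other dates.

*Step 3: the instrument.* Let $w_t$ consist of the first $p$ entries of $((-1)^t,(-1)^{\lfloor t/2\rfloor})'$. Let $\mathcal S$ be the event $\{|x_{t_1}|^2\ge(mT)^{1/2}\}$. Put $z_t=0$ for $t<t_1$, and for $t\ge t_1$ put

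$$
z_t=\begin{cases}T^{-1/2}w_t+\chi_t&\text{on }\mathcal S,\\ x_t&\text{otherwise.}\end{cases}\tag{3.3}
$$

This instrument is $\mathcal G_t$-measurable and involves no unknown parameter. On $\mathcal S$, the term $w_t$ supplies the variance and $\chi_t$ supplies the first stage, in $K$ nearly equal instalments.

**Theorem 3.** *Let $p\le2$, let Assumption 1 hold, and let $n_T$ be arbitrary. Use the instrument (3.3), and let $\mathcal K_T$ consist of the multiples of $m_T$ in $[\pi_1T,\pi_2T]$.*

*(i) Assumptions 3 and 4 hold, after a rescaling off $\mathcal S$ that changes no statistic. Under $\mathbb H_0$, $\mathcal W_T(k_T(\cdot))\Rightarrow\mathcal Q_p$. If also $\beta=0$, then*

$$
\widetilde{\mathcal W}^{joint}_T\Rightarrow\chi^2_p+\sup_{\pi\in[\pi_1,\pi_2]}\mathcal Q_p(\pi),
$$

*with independent summands.*

*(ii) Suppose $T/n_T=O(1)$. Then $\Psi_T/r_T\to_pI_p$, and $r_T(\hat\beta-\beta)\Rightarrow N(0,\sigma_u^2I_p)$ under $\mathbb H_0$. Under a break $\beta_2-\beta_1=b/r_T$ at $k^*\in\mathcal K_T$ with $k^*/T\to\pi^*$,*

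$$
\mathcal W_T(k_T(\pi))\Rightarrow\frac{\big|\mathcal{BB}_p(\pi)-(\pi\wedge\pi^*-\pi\pi^*)\,b/\sigma_u\big|^2}{\pi(1-\pi)} .
$$

*(iii) Under $\mathbb H_0$, the averages of $\mathcal W_T(k)$ and of $\exp(\mathcal W_T(k)/2)$ over all integers $k\in[\pi_1T,\pi_2T]$ converge in distribution to the corresponding averages for $\mathcal Q_p$.*

Theorems 1–3 settle the question under Assumption 2. On an evenly spaced search set with $m_T=o(T)$, an IVX-type instrument can satisfy (P1) and (P2) at a rate $r_T\to\infty$ **if and only if $p\le2$ and $r_T=o(m_T)$.** For example, $m_T=\lfloor T/\log T\rfloor$ permits $r_T=T/\log^2T$, which is faster than every IVX rate.

**Remark 3.** Part (iii) covers the average and exponential statistics of Andrews and Ploberger (1994). For $p\le2$ they can use every date and attain any divergent rate $o(T)$. The need to omit dates therefore comes from the supremum functional.

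**Remark 4.** The purpose of (3.3) is to show that the bounds cannot be improved. The number of cells grows extremely slowly, and we make no claim about finite-sample performance.

## 4 Conclusion

We have determined how far the choice of instrument can improve the limit theory of the IVX-Wald break test. With three or more Gaussian predictors near a unit root, every IVX-type instrument misses the NBB limit. With one or two the limit can be restored. A supremum test with standard critical values must then omit dates, and the spacing of the remaining dates caps the rate of the estimator. A full search with Brownian bridge asymptotics thus requires a different statistic or an instrument outside this class.

## References

Andersen, T. G. and Varneskov, R. T. (2022). Testing for parameter instability and structural change in persistent predictive regressions. *Journal of Econometrics*, 231, 361–386.

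Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica*, 61, 821–856.

Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica*, 62, 1383–1414.

Breitung, J. and Demetrescu, M. (2015). Instrumental variable and variable addition based inference in predictive regressions. *Journal of Econometrics*, 187, 358–375.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 855–903.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society*, 6.

Demetrescu, M., Georgiev, I., Rodrigues, P. M. M. and Taylor, A. M. R. (2022). Testing for episodic predictability in stock returns. *Journal of Econometrics*, 227, 85–113.

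Demetrescu, M., Georgiev, I., Rodrigues, P. M. M. and Taylor, A. M. R. (2023). Extensions to IVX methods of inference for return predictability. *Journal of Econometrics*, 237.

Dudley, R. M. (1977). Wiener functionals as Itô integrals. *Annals of Probability*, 5, 140–141.

Dybvig, P. H. and Huang, C. (1988). Nonnegative wealth, absence of arbitrage, and feasible consumption plans. *Review of Financial Studies*, 1, 377–401.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, 83, 771–811.

Fei, Y. (2024). A joint test of predictability and structural break in predictive regressions. *Empirical Economics*.

Georgiev, I., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2018). Testing for parameter instability in predictive regression models. *Journal of Econometrics*, 204, 101–118.

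Hall, A. R., Han, S. and Boldea, O. (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. *Journal of Econometrics*, 170, 281–302.

Hansen, B. E. (2000). Testing for structural change in conditional models. *Journal of Econometrics*, 97, 93–115.

Harrison, J. M. and Kreps, D. M. (1979). Martingales and arbitrage in multiperiod securities markets. *Journal of Economic Theory*, 20, 381–408.

Hoga, Y. (2026). Persistence-robust break detection in predictive CoVaR regressions. arXiv:2410.05861, version of March 2026.

Katsouris, C. (2023a). Predictability tests robust against parameter instability. arXiv:2307.15151.

Katsouris, C. (2023b). Testing for structural change under nonstationarity. arXiv:2302.02370.

Kostakis, A., Magdalinos, T. and Stamatogiannis, M. P. (2015). Robust econometric inference for stock return predictability. *Review of Financial Studies*, 28, 1506–1553.

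Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1, 314–330.

Magdalinos, T. and Petrova, K. (2022). Uniform and distribution-free inference with general autoregressive processes. Working paper.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika*, 74, 535–547.

Phillips, P. C. B. and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.

Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen*, 84, 149–160.

## Appendix A: Asymptotic Theory

We normalize $\sigma_u=1$. The letters $c$ and $C$ denote positive constants that do not depend on $T$. For a random $\Lambda\ge0$, $O_p(\Lambda)$ and $o_p(\Lambda)$ denote terms bounded, with probability tending to one, by $\Lambda O_p(1)$ and $\Lambda o_p(1)$. Every argument remains valid along a subsequence.

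Let $U_{jk}=\sum_{t\in\mathcal T_j}z_{t-1}(u_t-\bar u_j)$ and $\zeta_k=(U_{1k}',U_{2k}')'$. Put

$$
D_{jk}=Q_{jk}\Psi_{jk}'V_{jk}^{-1},\qquad D_k=[D_{1k},-D_{2k}],\qquad \mathbb V_k=\operatorname{diag}(V_{1k},V_{2k}).
$$

Under $\mathbb H_0$,

$$
\hat\sigma_u^2\,\mathcal W_T(k)=\zeta_k'A_k\zeta_k,\qquad A_k=D_k'(D_k\mathbb V_kD_k')^{-1}D_k,\tag{A.1}
$$

with $A_k=0$ when the statistic is undefined. The matrix $A_k$ is $\mathcal G_T$-measurable, and $\mathbb V_k^{1/2}A_k\mathbb V_k^{1/2}$ is an orthogonal projection.

Define also

$$
E(\pi)=\begin{pmatrix}\pi I_q\\(1-\pi)I_q\end{pmatrix},\qquad J=\begin{pmatrix}I_q&-I_q\\-I_q&I_q\end{pmatrix},\qquad \mathbb V(\pi)=\operatorname{diag}(\pi I_q,(1-\pi)I_q).
$$

Direct multiplication gives

$$
\mathbb V(\pi)=\pi(1-\pi)J+E(\pi)E(\pi)'.\tag{A.2}
$$

**Lemma 1.** *(i) Under Assumptions 1 and 3, $\mathbb V_k-\mathbb V(k/T)\to_p0$ uniformly in $k$, and $\sum_{t\le\pi T}z_{t-1}u_t\Rightarrow B(\pi)$, a standard Brownian motion. Jointly, on $[\pi_1,\pi_2]$,*

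$$
\zeta_{\lfloor\pi T\rfloor}\Rightarrow\zeta(\pi)=\big(B(\pi)',\,B(1)'-B(\pi)'\big)'.
$$

*(ii) Under Assumptions 2 and 3, let $\Xi_T$ be tight and $\mathcal G_T$-measurable. Every subsequence has a further subsequence along which $\Xi_T\Rightarrow\Xi$ jointly with (i), and $B=B^v+\sigma_\varepsilon B^\varepsilon$. Here $\sigma_\varepsilon>0$, $B^v$ is continuous with $B^v(0)=0$, and $B^\varepsilon$ is a standard Brownian motion independent of $\mathcal H=\sigma(\Xi,B^v)$.*

*Proof.* By monotonicity, (Z1) holds uniformly in $\pi$. Hence $\max_{t\le T}|z_{t-1}|\to_p0$, and the fourth moment bound gives the conditional Lindeberg condition. The martingale functional central limit theorem applies. By (Z2), demeaning changes $\zeta_k$ by $o_p(1)$ uniformly. This proves (i).

For (ii), write $u_t=\varphi'v_t+\sigma_\varepsilon\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. standard normal and independent of $\mathcal G_T$. The process $\sum_{t\le\pi T}z_{t-1}\varphi'v_t$ is $\mathcal G_T$-measurable and has a continuous weak limit. Given $\mathcal G_T$, the process $\sum_{t\le\pi T}z_{t-1}\varepsilon_t$ is Gaussian with independent increments. By (Z1) its conditional law converges in probability to Wiener measure, which gives the independence. ∎

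**Proof of Proposition 1.**

Let $\mathbb D$ be the set of rationals in $(\pi_1,\pi_2)$, and let $\hat k$ maximize $\|A_kE(k/T)\|$ over $\mathcal K_T$. Apply Lemma 1(ii) to the family $(A_{k_T(\pi)})_{\pi\in\mathbb D}$ together with $A_{\hat k}$ and $\hat k/T$. Denote the limits by $A(\pi)$, $\hat A$ and $\hat\pi$. The limiting matrices are positive semidefinite and bounded by a constant, and $A(\pi)\mathbb V(\pi)A(\pi)=A(\pi)$. By (P1), the process $\mathcal W=\zeta'A\zeta$ has the law of $\mathcal Q_p$ on $\mathbb D$.

*Step 1: $A$ has no local quadratic variation.* Fix $\pi\in\mathbb D$. For a function $f$ on $\mathbb D$ and large $N$, write $f_i=f(\pi+i/N^2)$ and define the seminorm

$$
[f]_N=\Big(N\sum_{i=1}^N\|f_i-f_{i-1}\|^2\Big)^{1/2}.
$$

The law of large numbers for Brownian increments gives $[\mathcal Q_p]_N^2\to_p4\mathcal Q_p(\pi)/(\pi(1-\pi))$ as $N\to\infty$. Therefore

$$
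[\mathcal W]_N^2\to_p\frac{4\mathcal W(\pi)}{\pi(1-\pi)}.\tag{A.3}
$$

For $a=(a_1',a_2')'\in\mathbb R^{2q}$, let $\mathcal W^a=(\zeta+a)'A(\zeta+a)$. This corresponds to adding to $B$ a piecewise linear path that equals $0$ at time $0$, $a_1$ on $[\pi_1,\pi_2]$, and $a_1+a_2$ at time $1$. Apply the Cameron–Martin theorem to $B^\varepsilon$. It shows that the law of $\mathcal W^a$ is absolutely continuous with respect to that of $\mathcal W$, so (A.3) also holds for $\mathcal W^a$.

For $s>0$ we have $2s^2a'Aa=\mathcal W^{sa}+\mathcal W^{-sa}-2\mathcal W$. The triangle inequality gives

$$
[a'Aa]_N\le Cs^{-2}\big(|\zeta(\pi)|+s|a|\big)+o_p(1).
$$

Since $s$ is arbitrary, $[a'Aa]_N\to_p0$. Polarization gives $[A]_N\to_p0$.

*Step 2: $A(\pi)E(\pi)=0$.* By the Cauchy–Schwarz inequality, $\max_i\|A_i-A_0\|\le[A]_N\to_p0$. Moreover,

$$
\mathcal W_i-\mathcal W_{i-1}=\zeta_i'(A_i-A_{i-1})\zeta_i+(\zeta_i+\zeta_{i-1})'A_{i-1}(\zeta_i-\zeta_{i-1}),
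$$

and $N\sum_i(\zeta_i-\zeta_{i-1})(\zeta_i-\zeta_{i-1})'\to_pJ$. Hence $[\mathcal W]_N^2\to_p4\zeta'AJA\zeta$, evaluated at $\pi$. Comparing with (A.3) and using (A.2),

$$
0=\zeta'A\{\mathbb V-\pi(1-\pi)J\}A\zeta=|E'A\zeta|^2\quad\text{almost surely.}
$$

Given $\mathcal H$, the vector $\zeta(\pi)$ has a density. Thus $A(\pi)E(\pi)=0$ almost surely.

*Step 3: under (P2), $\hat AE(\hat\pi)=0$.* Apply the portmanteau theorem to finite subsets of $\mathbb D$ and let them increase to $\mathbb D$. Along the subsequence this gives

$$
\liminf\mathbb P(\widetilde{\mathcal W}_T>c_\alpha)\ge\alpha+\mathbb P\Big(\sup_{\mathbb D}\mathcal W\le c_\alpha<\zeta(\hat\pi)'\hat A\zeta(\hat\pi)\Big).\tag{A.4}
$$

The two blocks of $\zeta(\pi)-E(\pi)B(1)$ are $\pm(B(\pi)-\pi B(1))$. Step 2 therefore gives $\mathcal W(\pi)\le C|B(\pi)-\pi B(1)|^2$ on $\mathbb D$.

On the event $\{\hat AE(\hat\pi)\ne0\}\in\mathcal H$, choose an $\mathcal H$-measurable vector $a$ with $a'E(\hat\pi)'\hat AE(\hat\pi)a>c_\alpha$. The last event in (A.4) occurs whenever $B$ is uniformly close enough to the path $\pi\mapsto\pi a$. Wiener measure has full support, so this has positive probability given $\mathcal H$. By (P2), the event $\{\hat AE(\hat\pi)\ne0\}$ must be null.

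The subsequence was arbitrary. So (P1) gives $A_{k_T(\pi)}E(\pi)\to_p0$ for $\pi\in\mathbb D$, and adding (P2) gives $\max_{\mathcal K_T}\|A_kE(k/T)\|\to_p0$.

*Step 4: from $AE\to0$ to $d\to0$.* It suffices to treat deterministic sequences along which $k/T\to\pi\in[\pi_1,\pi_2]$, $\mathbb V\to\mathbb V(\pi)$ and $AE(\pi)\to0$. We show that

$$
\sup_{b\ne0}\frac{|\{(1-k/T)\Psi_1-(k/T)\Psi_2\}b|}{|\Psi_1b|}\to0 .
$$

This supremum bounds $d_k$. Neither it nor $A$ changes when both $\Psi_j$ are multiplied on the right by the same nonsingular matrix. We may therefore assume $D\mathbb VD'=Q_1+Q_2=I_p$.

Then $D$ is bounded, and $\pi D_1-(1-\pi)D_2=DE=D\mathbb VAE\to0$. Along a subsequence, $D_1\to H/\pi$ and $D_2\to H/(1-\pi)$, with $HH'=\pi(1-\pi)I_p$. Since $\Psi_j=V_jD_j'(D_jV_jD_j')^{-1}$, it follows that $\Psi_1\to H'/(1-\pi)$ and $\Psi_2\to H'/\pi$. As $H'$ has rank $p$, the claim follows. ∎

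**Lemma 2.** *Let $\gamma=O_p(1)$ be a random vector of fixed dimension that, given a σ-field $\mathcal G$, is Gaussian with covariance at least $cI$. Let $f$ be a matrix-valued polynomial of fixed size and degree at most two, with $\mathcal G$-measurable coefficients. Then every coefficient of $f$ is $O_p(\|f(\gamma)\|)$.*

*Proof.* If $f\ne0$, normalize its largest coefficient to have norm one. Such polynomials form a compact set, and each vanishes only on a null set. Hence, within any fixed ball, the Lebesgue measure of $\{\|f\|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly in $f$. The result follows because $\gamma$ is tight and has a bounded conditional density. ∎

**Reduction to a random walk.** The next two lemmas concern only $(\omega,x)$. Under Assumption 2, the law of $x$ and that of the random walk with the same $\Sigma_{vv}$ are mutually contiguous. Indeed, along any subsequence on which $T/n_T$ converges, the standard local-to-unity limits (Phillips, 1987) show that the likelihood ratio converges to the Girsanov density of an Ornstein–Uhlenbeck process. That density is positive with mean one, so Le Cam's first lemma applies.

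Statements in probability therefore transfer in both directions. Replacing $x$ by $\Sigma_{vv}^{-1/2}x$ changes $d_k$ and $\|\Psi_T\|$ only by bounded factors. We may thus assume that $\Delta x_t=v_t$ is i.i.d. $N(0,I_p)$.

For $\pi=k/T$ write

$$
X(\pi)=\frac{x_k}{\sqrt T},\quad G(\pi)=\frac1{T^{3/2}}\sum_{t\le k}x_{t-1},\quad S(\pi)=\sqrt T\sum_{t\le k}z_{t-1},\quad P(\pi)=\sum_{t\le k}z_{t-1}x_{t-1}',
$$

and put $g=G(1)$. The notation $\int H\,dX'$ stands for the sum of $H(t/T)v_t'/\sqrt T$ over the indicated range. By (3.1),

$$
\int_0^\pi S\,dX'=S(\pi)X(\pi)'-P(\pi),\qquad \int_0^\pi\lambda\,dX(\lambda)=\pi X(\pi)-G(\pi).\tag{A.5}
$$

If $\pi-\lambda\ge c$, then given $\mathcal G_{\lambda T}$ the pair $(X(\pi),G(\pi))$ is Gaussian, with covariance bounded below for large $T$.

In Lemmas 3 and 4, $\Pi_T\subset[\pi_1,\pi_2]$ is a deterministic set of fractions $k/T$, which need not become dense. It contains points $\lambda_0<\lambda_1<\lambda_2<\lambda_3$ separated by at least $c$, where $\lambda_0$ is its first point and $\lambda_3$ its last. We assume (Z1) and

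$$
\max_{\pi\in\Pi_T}d_{\pi T}\to_p0,\qquad \mathbb P(\Psi_{1,\pi T}\ne0\text{ for all }\pi\in\Pi_T)\to1.\tag{A.6}
$$

Let $\psi(\pi)=-1$ in the stable intercept version, and $\psi(\pi)=(1-\pi)/\pi$ in the unstable one.

**Lemma 3.** *Under (A.6), one can subtract from $z_t$ its average over a block of at least $cT$ dates before $\lambda_1T$ so that the resulting $S$ and $P$ satisfy*

$$
S(\pi)=s_0+o_p(\Lambda),\qquad P(\pi)=\pi\hat P+\psi(\pi)\,s\,G(\pi)'+o_p(\Lambda),\tag{A.7}
$$

*uniformly on $\Pi_T$. Here $s_0$, $s$ and $\hat P$ are $\mathcal G_{\lambda_1T}$-measurable, and $\Lambda=|s|+\|\hat P\|$. Moreover, $\mathbb P(\Lambda>0)\to1$ and $\|\Psi_T\|=O_p(\Lambda)$. In the unstable intercept version, $s_0=s$ and (A.7) also holds at $\pi=1$.*

*Proof.* Write $\Psi_j(\pi)=\Psi_{j,\pi T}$. Call a quantity *known* if it is $\mathcal G_{\lambda_3T}$-measurable.

*Stable intercept.* Before subtracting anything, put $s=S(\lambda_1)/\lambda_1$ and $\hat P=P(\lambda_1)/\lambda_1$. We have

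$$
\Psi_1(\pi)=P(\pi)-S(\pi)g',\qquad (1-\pi)\Psi_1-\pi\Psi_2=\Psi_1-\pi\Psi_T .
$$

Condition (A.6) at $\lambda_1$ gives $\mathbb P(\Lambda>0)\to1$ and $\Psi_T=\hat P-sg'+o_p(\Lambda)$. At the other dates it then gives, uniformly,

$$
\{P(\pi)-\pi\hat P\}-\{S(\pi)-\pi s\}g'=o_p(\Lambda).
$$

The expressions in braces are known, and so is the date at which the sum of their norms is largest. Lemma 2 at that date shows that both are uniformly $o_p(\Lambda)$. Now subtract from $z_t$ the average $T^{-3/2}s$. This replaces $S(\pi)$ by $S(\pi)-\pi s$ and $P(\pi)$ by $P(\pi)-sG(\pi)'$, which proves (A.7) with $s_0=0$.

*Unstable intercept.* Here $\Psi_1$, $\Psi_2$ and $\Psi_T$ do not change when a constant is subtracted from $z_t$. Subtract the average between $\lambda_0T$ and $\lambda_1T$, so that $S(\lambda_0)=S(\lambda_1)=:s$. Put $\tilde S=S-s$, $s_1=\tilde S(1)$ and $\Lambda^*=\max_{\Pi_T}\|\Psi_1\|$. Let $\approx$ denote equality up to a uniform $o_p(\Lambda^*)$ term. We have

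$$
\Psi_1(\pi)=P(\pi)-\frac{S(\pi)G(\pi)'}{\pi},\qquad
\Psi_2(\pi)=P(1)-P(\pi)-\frac{(s_1-\tilde S(\pi))(g-G(\pi))'}{1-\pi}.
$$

By (A.6), $\pi\Psi_2\approx(1-\pi)\Psi_1$. Rearranging gives

$$
(1-\pi)P(1)-s_1(g-G(\pi))'+\tilde S(\pi)g'\approx F(\pi),\tag{A.8}
$$

where $F(\pi)=(1-\pi)P(\pi)+\tilde S(\pi)G(\pi)'+(1-\pi)^2\Psi_1(\pi)/\pi$ is known.

For any function $f$, let $f^\circ$ be the affine function that agrees with it at $\lambda_0$ and $\lambda_1$. Since $\tilde S$ vanishes at both points, (A.8) gives

$$
(1-\lambda)P(1)-s_1(g-G^\circ(\lambda))'\approx F^\circ(\lambda)\qquad\text{for all }\lambda\in[0,1].
$$

Taking $\lambda=1$, and then subtracting the case $\lambda=\pi$ from (A.8), we obtain

$$
s_1(g-G^\circ(1))'\approx-F^\circ(1),\tag{A.9}
$$

$$
s_1(G(\pi)-G^\circ(\pi))'+\tilde S(\pi)g'\approx F(\pi)-F^\circ(\pi).\tag{A.10}
$$

The vector $h=G(\lambda_2)-G^\circ(\lambda_2)$ is known and has a bounded density, so $1/|h|=O_p(1)$. Put $\gamma=g'h/|h|$ and $\gamma_0=G^\circ(1)'h/|h|$. Multiplying (A.10) at $\lambda_2$ by $h/|h|^2$ gives $s_1\approx a_0+a_1\gamma$, with known vectors $a_0$ and $a_1$. Multiplying (A.9) by $h/|h|$ then gives

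$$
(a_0+a_1\gamma)(\gamma-\gamma_0)+F^\circ(1)h/|h|\approx0 .
$$

By Lemma 2, $a_1\approx0$ and $a_0-\gamma_0a_1\approx0$. Hence $s_1\approx0$. Apply Lemma 2 again, now to (A.10) at the date that maximizes $|\tilde S|$. This gives $\tilde S\approx0$ on $\Pi_T$.

The relation $\pi\Psi_2\approx(1-\pi)\Psi_1$ now reads $P(\pi)\approx\pi P(1)+\psi(\pi)sG(\pi)'$. Define

$$
\hat P=\{P(\lambda_1)-\psi(\lambda_1)sG(\lambda_1)'\}/\lambda_1 .
$$

Then $\hat P\approx P(1)$ and $\Psi_1(\pi)\approx\pi\hat P-sG(\pi)'$. It follows that $\Lambda^*=O_p(\Lambda)$, which proves (A.7) on $\Pi_T\cup\{1\}$ and shows that $\mathbb P(\Lambda>0)\to1$. Finally, $\Psi_T=P(1)-S(1)g'=O_p(\Lambda)$. ∎

**Lemma 4.** *Assume (Z1) and (A.6), and let $m$ be the largest gap of $T\Pi_T$. Then (i) $p\le2$; (ii) $m\to\infty$; and (iii) $\Lambda=o_p(m)$, so that $\|\Psi_T\|=o_p(m)$.*

*Proof.* Use the recentred instrument of Lemma 3. For $\pi\ge\lambda_2$ define

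$$
M(\pi)=\int_{\lambda_2}^\pi H\,dX',\qquad H(\lambda)=S(\lambda)-s_0+\psi(\lambda_3)(\lambda_3-\lambda)s .
$$

The integrand $H(t/T)$ is $\mathcal G_{t-1}$-measurable. By (A.5) and (A.7), uniformly over $\pi\in\Pi_T$ with $\pi\ge\lambda_2$,

$$
M(\pi)=P(\lambda_2)-P(\pi)+\psi(\lambda_3)\,s\,\Big[(\lambda_3-\lambda)X(\lambda)'+G(\lambda)'\Big]_{\lambda=\lambda_2}^{\lambda=\pi}+o_p(\Lambda).
$$

Insert (A.7) for $P$. At $\pi=\lambda_3$ the terms in $G(\lambda_3)$ cancel, so

$$
\|M(\pi)\|\le C\Lambda(1+\max|X|)+o_p(\Lambda),\qquad M(\lambda_3)=\Theta+o_p(\Lambda),\tag{A.11}
$$

where

$$
\Theta=-(\lambda_3-\lambda_2)\hat P+s\big\{(\psi(\lambda_2)-\psi(\lambda_3))G(\lambda_2)-\psi(\lambda_3)(\lambda_3-\lambda_2)X(\lambda_2)\big\}' .
$$

The target $\Theta$ is $\mathcal G_{\lambda_2T}$-measurable. Given $\mathcal G_{\lambda_1T}$, the vector in braces is Gaussian with covariance bounded below. Lemma 2 gives

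$$
\Lambda=O_p(\|\Theta\|).\tag{A.12}
$$

*(i)* Suppose $p\ge3$. Let $\theta$ be the longest row of $\Theta$, and let $N$ be the corresponding row of $M$. Each increment of $N$ is a predictable scalar times $v_t'$, so its conditional law is rotation invariant. For $\theta\ne0$, the function

$$
f(y)=\min\Big\{1,\Big(\frac{|\theta|}{2|y-\theta|}\Big)^{p-2}\Big\}
$$

is bounded and superharmonic. Hence $f(N)$ is a supermartingale, and

$$
\mathbb P\big(\theta\ne0,\ |N(\lambda_3)-\theta|\le|\theta|/2\big)\le2^{2-p}\le\tfrac12 .
$$

By (A.11) and (A.12) this probability tends to one, a contradiction.

For the other two parts put $Y=\operatorname{tr}(\Theta'M)/(\|\Theta\|\Lambda)$ and $\kappa=\|\Theta\|/\Lambda$, both taken to be zero if a denominator vanishes. Then $Y$ is a sum of terms $h_t'v_t$ with $h_t$ predictable and $|h_t|\le|H(t/T)|/(\Lambda\sqrt T)$. Also,

$$
Y(\lambda_3)=\kappa+o_p(1),\qquad1/\kappa=O_p(1).\tag{A.13}
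$$

*(ii)* Suppose $m\le m_0$ along a subsequence, and fix a large number $b$. By (A.11) and Doob's inequality,

$$
\limsup\mathbb P(\min Y<-b)\le C/b^2,
$$

where the minimum is over the dates of $\Pi_T$ from $\lambda_2$ onwards.

Condition on $\mathcal G_{\lambda_2T}$ and on all later $v_t$ up to sign. The signs are independent and fair, so $Y$ is a martingale on a finite binary tree. Let $\tau$ be the first date of $\Pi_T$ in $[\lambda_2,\lambda_3)$ from which some choice of the coming signs would put $Y$ below $-b$ at the next date of $\Pi_T$. Set $\tau=\lambda_3$ if there is none. Then

$$
Y(\tau)\ge-b,\qquad \mathbb E\,Y(\tau)=0,\qquad \mathbb P(\tau<\lambda_3)\le2^{m_0}\,\mathbb P(\min Y<-b).
$$

Consequently,

$$
0\ge\mathbb E[Y(\tau)\wedge1]\ge\mathbb E\big[(Y(\lambda_3)\wedge1)\vee(-b)\big]-(b+1)\,\mathbb P(\tau<\lambda_3).
$$

Thus $\limsup\mathbb E[\kappa\wedge1]\le C2^{m_0}(b+1)/b^2$. Letting $b\to\infty$ contradicts (A.13).

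*(iii)* Let $k<k'$ be consecutive elements of $T\Pi_T$. For $k<t\le k'$, the Cauchy–Schwarz inequality gives

$$
|S(t/T)-S(k/T)|^2\le Tm\sum_{k<j\le k'}|z_{j-1}|^2 .
$$

By (Z1), $\sum_{j\le T}|z_{j-1}|^2\le C$ with probability tending to one, and this remains true after the recentring. Combining these facts with (A.7), we have with probability tending to one

$$
\sum_{\lambda_2T<t\le\lambda_3T}|h_t|^2\le C(1+m^2/\Lambda^2).
$$

Fix $\epsilon>0$ and let $\mathcal A=\{\Lambda\ge\epsilon m\}\in\mathcal G_{\lambda_2T}$. Stop $1_{\mathcal A}Y$ just before $\sum|h_t|^2$ exceeds $C(1+\epsilon^{-2})$, and call its value at $\lambda_3$ $\tilde Y$. Then $\mathbb E\tilde Y=0$, the second moments of $\tilde Y$ are bounded, and $\tilde Y=1_{\mathcal A}\kappa+o_p(1)$.

By uniform integrability, $\mathbb E\tilde Y^-\to0$. Hence $\mathbb E\tilde Y^+\to0$, and so $1_{\mathcal A}\kappa\to_p0$. Now (A.13) forces $\mathbb P(\mathcal A)\to0$. ∎

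**Proof of Theorem 1.** Suppose (P1) holds along a subsequence. Choose four distinct rationals $\pi$ in $(\pi_1,\pi_2)$, and let $\Pi_T$ consist of the four fractions $k_T(\pi)/T$. Proposition 1 and Assumption 4 give (A.6). Lemma 4(i) then gives $p\le2$. ∎

**Proof of Theorem 2.** Part (i) follows from Lemma 4(iii) with the same four dates, since $m\le T$. Under (P2), Proposition 1 gives (A.6) for $\Pi_T=\mathcal K_T/T$, and Lemma 4(ii)–(iii) prove part (iii). If part (ii) failed, (P2) would hold along a subsequence with bounded $m_T$, contradicting part (iii). ∎

**Proof of Corollary 1.** Under $\mathbb H_0$, the vector $V_T^{-1/2}\Psi_T(\hat\beta-\beta)$ is the projection of $V_T^{-1/2}\sum_tz_{t-1}(u_t-\bar u)$ on a $\mathcal G_T$-measurable subspace of dimension $p$. Given $\mathcal G_T$, the latter vector is Gaussian with covariance $\sigma_\varepsilon^2I_q+o_p(1)$. The norm of the projection is therefore bounded away from zero in probability. Theorem 2 now gives the first claim and (i).

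For (ii), a common slope $b/m_T$ leaves $\hat\beta_{1k}-\hat\beta_{2k}$ unchanged. It changes $V_T^{-1/2}\Psi_T\hat\beta$ by $V_T^{-1/2}\Psi_Tb/m_T=o_p(1)$.

For (iii), put $\pi=k/T$ and $\pi^*=k^*/T$. The break adds to $U_{1k}$ in (A.1) the vector

$$
m_T^{-1}\big[P(\pi)-P(\pi\wedge\pi^*)-S(\pi)\{G(\pi)-G(\pi\wedge\pi^*)\}'/\pi\big]b,
$$

and adds the analogous second-regime vector to $U_{2k}$. Neither vector is affected by the recentring. Both involve $S$ and $P$ only on $\Pi_T\cup\{1\}$, so Lemmas 3 and 4(iii) make them $O_p(\Lambda/m_T)=o_p(1)$ uniformly. Since $A_k$ is unchanged and uniformly bounded in probability, the claim follows. ∎

The construction rests on the following quantitative form of recurrence.

**Lemma 5.** *Let $p\le2$. Let $\xi_1,\dots,\xi_L\in\mathbb R^p$ be martingale differences with a common nonrandom conditional covariance whose eigenvalues lie in $[c,C]$, and with conditional fourth moments at most $C$. Put $\eta=L^{-2/5}$ and $\delta=1/\log L$. Then for any unit vector $\iota$ and all large $L$,*

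$$
\mathbb P\Big(\min_{j\le L}\big|\eta(\xi_1+\dots+\xi_j)-\iota\big|>\delta\Big)\le\frac{C'\log\log L}{\log L},
$$

*where $C'$ depends only on $c$ and $C$.*

*Proof.* If $p=1$, append an independent standard normal coordinate. After a linear change of variables, we have $Z_j=Z_0+\eta\sum_{i\le j}\xi_i$ in $\mathbb R^2$, with identity conditional covariance and $c\le|Z_0|\le C$. It suffices to bound the probability that $Z$ never enters the ball of radius $\delta'=c\delta$ about the origin.

Let $b=L^{1/20}$. Let $\tau$ be the first $j$ with $|Z_j|\notin(\delta',b)$, capped at $L$. Fix a smooth function $f_0$ on $\mathbb R^2$ that equals $\log|y|$ for $|y|\ge1$, and put $f(y)=\log\delta'+f_0(y/\delta')$. Then $f\ge\log\delta'-C$, the third derivatives of $f$ are bounded by $C\delta^{-3}$, and $f(y)=\log|y|$ is harmonic for $|y|>\delta'$.

In the Taylor expansion of each step up to $\tau$, the first- and second-order terms have conditional mean zero. Hence

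$$
\mathbb Ef(Z_\tau)\le f(Z_0)+CL\eta^3\delta^{-3}=O(1).
$$

It follows that $\mathbb P(|Z_\tau|\ge b)\le C\log\log L/\log L$.

It remains to bound the probability that the walk has not stopped by time $L$. Optional stopping gives

$$
2\eta^2\,\mathbb E\tau\le\mathbb E|Z_\tau|^2\le2b^2+2\eta^2\,\mathbb E\max_j|\xi_j|^2\le2b^2+C\eta^2L^{1/2}.
$$

Therefore $\mathbb P(\tau=L)\le\mathbb E\tau/L\le CL^{-1/10}$. ∎

**Proof of Theorem 3.**

Write $n=n_T$ and $n_*=m(T/m)^{1/4}$, and let $P_k=\sum_{t\le k}z_{t-1}x_{t-1}'$. We have $L,K\to\infty$, $Km=o(T)$, $t_1\sim T/K$ and $\ell\sim m/(2L)$. Also $\mathbb E|x_t|^2\le C(n\wedge T)$.

Call a date $k$ *regular* if it lies in none of the open intervals $(t_h,t_h+m)$. The date $T$ and all multiples of $m$ are regular, and only $o(T)$ dates are not.

*Step 1: the switch.* If $n\le n_*$, Markov's inequality gives $\mathbb P(\mathcal S)\to0$. If $n\ge cT$, then $t_1=o(n)$, so $x_{t_1}/\sqrt{t_1}\Rightarrow N(0,\Sigma_{vv})$. Since $t_1/(mT)^{1/2}\to\infty$, we get $\mathbb P(\mathcal S)\to1$. By passing to subsequences, it suffices to analyse the first branch of (3.3) when $n>n_*$, and the second when $n=o(T)$. When both conditions hold, both analyses apply.

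*Step 2: the first branch, with $n>n_*$.* Since $r/m\le L^{-2}$,

$$
\sum_t|\chi_t|^2\le pKm\,(r\eta/K)^2\ell^{-3}\le Cr^2L^3/m^2\le C/L .
$$

Over each period of four dates, $w_t$ sums to zero and $w_tw_t'$ sums to $4I_p$. The Cauchy–Schwarz inequality now gives (Z1) and (Z2).

For a round that starts at date $s$,

$$
\xi_{hj}=\ell^{-3/2}\sum_{i=1}^{2\ell-1}\min(i,2\ell-i)\,\Delta x_{s+i}.
$$

Let $\xi^v_{hj}$ be the same sum with $v$ in place of $\Delta x$. These are martingale differences in $j$, with conditional covariance $\frac{2\ell^2+1}{3\ell^2}\Sigma_{vv}$. Burkholder's inequality bounds their conditional fourth moments. Since $\Delta x_t-v_t=-\mathbf Cx_{t-1}/n$,

$$
\mathbb E\sum_{j\le L}|\xi_{hj}-\xi^v_{hj}|\le Cm(\ell n)^{-1/2}\le C(Lm/n_*)^{1/2}\le CL^{-1/2}.
$$

By Lemma 5 and Markov's inequality, the probability that (3.2) is never met for some pair $(h,i)$ is at most

$$
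CK\Big(\frac{\log\log L}{\log L}+\frac{\log L}{\sqrt L}\Big)\to0 .
$$

Outside this event, every cell satisfies $\sum\chi_t=0$ and $\sum\chi_tx_t'=(r/K)(I_p+O(\delta))$. The number of cells completed by a regular date $k$ is $Kk/T+O(1)$.

Next we bound the contribution of $T^{-1/2}w_t$. Each coordinate of $\Delta x_t$ is a moving average of the corresponding coordinate of $v$, with absolute coefficients summing to at most two. Applying Doob's inequality lag by lag gives

$$
\mathbb E\max_k\Big|\sum_{t\le k}a_t\Delta x_t\Big|\le C\sqrt T\max_t|a_t|
$$

for any deterministic scalars $a_t$. In particular $\max_k|x_k|=O_p(\sqrt T)$. The partial sums of $T^{-1/2}w_t$ are deterministic and $O(T^{-1/2})$. By (3.1), this term therefore contributes $O_p(1)$ to $P_k$, uniformly in $k$.

Hence, uniformly over regular dates,

$$
S_k=O(T^{-1/2}),\qquad P_k=r\{(k/T)I_p+o_p(1)\}.\tag{A.14}
$$

At these dates, the demeaning terms in $\Psi_{jk}$ and $\Psi_T$ are $O_p(1)=o_p(r)$.

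*Step 3: the second branch, with $n=o(T)$.* The matrix $\Gamma=\sum_{j\ge0}\mathbf R_T^j\Sigma_{vv}\mathbf R_T^j$ has all its eigenvalues in $[cn,Cn]$. Let $\Omega_k=\sum_{t\le k}x_{t-1}x_{t-1}'$. Summing the recursion for $x_tx_t'$ up to $k=\lfloor\pi T\rfloor$ gives

$$
\Omega_k-\mathbf R_T\Omega_k\mathbf R_T=k\Sigma_{vv}+O_p(n+\sqrt{nT}).
$$

The left side multiplies each entry of $\Omega_k$ by a number that is at least $c/n$. Thus $\Omega_k=k\Gamma+o_p(nT)$, and monotonicity makes this uniform in $k$.

Moreover, $\sum_{t\le k}x_t=\sum_{j<k}\mathbf R_T^j\sum_{s\le k-j}v_s$ is $O_p(n\sqrt T)$ uniformly in $k$. All demeaning terms are therefore $O_p(n^2)=o_p(nT)$. Deleting the first $t_1=o(T)$ instruments does not affect these orders. After multiplication by $(T\Gamma)^{-1/2}$, which has bounded condition number, the instrument satisfies (Z1) and (Z2).

*Step 4: the limits.* The event $\mathcal S$ is decided at date $t_1$, and $z_t=0$ before that date. So the rescaled instrument is still $\mathcal G_t$-measurable, and it satisfies Assumption 3. On both branches, uniformly over regular $k=\pi T\in[\pi_1T,\pi_2T]$,

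$$
\Psi_{1k}\Psi_T^{-1}=\pi I_p+o_p(1),\qquad\Psi_{2k}\Psi_T^{-1}=(1-\pi)I_p+o_p(1).
$$

This gives Assumption 4. Since $q=p$, under $\mathbb H_0$ it also gives

$$
\Psi_T(\hat\beta_{1k}-\hat\beta_{2k})=\frac{U_{1k}}{\pi}-\frac{U_{2k}}{1-\pi}+o_p(1),\qquad \Psi_T(Q_{1k}+Q_{2k})\Psi_T'=\frac{I_p}{\pi(1-\pi)}+o_p(1).
$$

Therefore, uniformly over regular dates,

$$
\mathcal W_T(k)=\frac{|(1-\pi)U_{1k}-\pi U_{2k}|^2}{\pi(1-\pi)}+o_p(1).\tag{A.15}
$$

By Lemma 1(i), the vector in the numerator converges to $B(\pi)-\pi B(1)$. When $\beta=0$, the full-sample statistic converges jointly to $|B(1)|^2$, which is independent of the bridge. This proves (i).

For (ii), Step 1 gives $\mathbb P(\mathcal S)\to1$. Then (A.14) gives $\Psi_T/r\to_pI_p$, and hence $r(\hat\beta-\beta)\Rightarrow B(1)$. By (A.14), the break adds $(\pi-\pi^*)^+b+o_p(1)$ to $U_{1k}$ and $(1-\pi\vee\pi^*)b+o_p(1)$ to $U_{2k}$, uniformly. Substitution in (A.15) gives the stated limit.

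For (iii), (A.1) and Lemma 1(i) show that $\mathcal W_T(k)=O_p(1)$ uniformly over all integers in $[\pi_1T,\pi_2T]$. The $o(T)$ irregular dates therefore contribute $o_p(1)$ to each average. The result follows from (A.15) and the continuous mapping theorem. ∎
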